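# A Short Consistency Proof for Gaussian Process Pre-training on Heterogeneous Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization needs a Gaussian process (GP) prior, and this prior can be learned from data on related functions. Fan et al. (2023) proposed MPHD, which fits GP length-scales in each of several domains and then fits a prior to these estimates. Their consistency theorem rests on a reduction to increasing-domain asymptotics. We give a direct proof made of one Gaussian integral, a count of the regions cut out by half-spaces, and a union bound. It needs no derivatives of the kernel, no uniform law of large numbers and no compactness of the parameter set. It gives almost sure convergence of the length-scales, with an explicit exponential error bound for noisy observations. Consistency of the fitted prior follows.

## 1 Introduction

Tuning a machine learning model or a robot controller often means optimizing a function that is expensive to evaluate. Bayesian optimization (BO) does this with the help of a Gaussian process (GP) model. When evaluations of related functions are available, the parameters of the GP can be learned before the optimization starts.

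Fan et al. (2023) introduced Model Pre-training on Heterogeneous Domains (MPHD) for the case where the related functions have different domains. Their main theoretical result is that MPHD is consistent. Within each domain, the maximum likelihood estimate (MLE) of the length-scales converges to the truth (their Theorem 2). As a consequence, so does the prior fitted across domains (their Theorem 3).

Their argument moves the training functions far apart, treats them as a single function, and applies the theory of Bachoc (2014; 2021). That theory approximates the whole log-likelihood by its expectation, uniformly over a compact parameter set. Consistency needs less: it is enough that no wrong parameter be as likely as the true one. We bound the probability of that failure directly.

Our **contributions** are the following. (1) We give a short, self-contained proof of the consistency of the length-scales, under the assumptions of Fan et al. (2023). (2) The same proof covers arbitrary parameter sets and gives almost sure convergence and a finite-sample bound. (3) We deduce the consistency of the prior, with the limits in the order used by their proof, and show by example that some condition on this order is necessary.

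**Related work.** The closest results are Proposition 3.1 of Bachoc (2014), its short exposition in Bachoc (2021), and Theorem 4.6 of Reding et al. (2024). All three use a uniform law of large numbers. Hoadley (1971) gave general consistency conditions for independent observations that are not identically distributed.

Our ingredients are classical. Covering the wrong parameters by finitely many upper envelopes goes back to Wald (1949), and the Hellinger approach was developed by van de Geer (1993) and Wong & Shen (1995), among others. Genovese & Wasserman (2000) used Gaussians with inflated variance as envelopes. The formula for the affinity of two Gaussians can be found in Kailath (1967). The count of regions is due to Schläfli (see Cover, 1965), and Srebro & Ben-David (2006) used the related notion of pseudo-dimension to cover families of Gaussian kernels. Recently, Qaqish et al. (2026) and Wang (2026) applied Hellinger affinities to the likelihood of a single GP sample, with compact parameter sets. What we add is a combination of these ideas that settles the MPHD setting using only the monotonicity and positive semidefiniteness of the kernel, when there is noise.

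## 2 Pre-training on heterogeneous domains

We recall the setting of §3.1 of Fan et al. (2023) and then outline our argument.

### 2.1 Problem formulation

There are $N$ compact domains $\mathcal X^{(i)}\subset\mathbb R^{d_i}$. The *dataset* $D_i$ consists of $M_i$ nonempty *sub-datasets*. Each sub-dataset records one function at fixed, distinct inputs, with independent $\mathcal N(0,\sigma_i^2)$ noise. The functions on domain $i$ are independent draws from a zero-mean GP with an anisotropic Matérn kernel.

Only the length-scales $\theta_i^*=[\theta^*_{ih}]_{h=1}^{d_i}$ are unknown. They are drawn independently, and those with the same *context* share a normal or Gamma prior. Fix a context, with prior $\Theta(\alpha^*)$. Let $J_N$ be the set of pairs $(i,h)$ with $i\le N$ that have this context. Contexts are shared across domains, so $|J_N|\to\infty$. Given parameter sets $C_i$, MPHD computes

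$$
\text{①}\ \ \hat\theta_i\in\arg\max_{\theta\in C_i}p(D_i\mid\theta),
\qquad
\text{②}\ \ \hat\alpha\in\arg\max_\alpha\sum_{(i,h)\in J_N}\log p_\Theta(\hat\theta_{ih}\mid\alpha).
$$

Each $C_i$ may be any set of vectors with nonzero coordinates, for example $(0,\infty)^{d_i}$. As in the original statement, a measurable choice of $\hat\theta_i$ is taken as given.

**Notation for one domain.** We drop the index $i$, condition on $\theta^*$, and rescale the observations so that the known signal variance is 1. The Matérn kernel with smoothness $\nu>0$ is $k_\theta(x,x')=\kappa(q_\theta(x,x'))$, where

$$
q_\theta(x,x')=\frac\nu2\sum_{h=1}^d\frac{(x_h-x'_h)^2}{\theta_h^2},
\qquad
\kappa(q)=\frac{2q^{\nu/2}\mathcal K_\nu(2\sqrt q)}{\Gamma(\nu)}=\mathbb E\,e^{-q/G}.
\tag{1}
$$

Here $G\sim\mathrm{Gamma}(\nu,1)$, and the last equality is a standard integral for the Bessel function $\mathcal K_\nu=\mathcal K_{-\nu}$ (Olver et al., 2010, Eq. 10.32.10). In particular, $\kappa$ decreases continuously and strictly from 1 to 0.

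Stack all $T$ observations into a vector $y$. Then $y\sim\mathcal N(0,K_{\theta^*})$, where $K_\theta$ is block diagonal with one block $[k_\theta(x,x')]+\sigma^2I$ per sub-dataset. Let $L$ be an upper bound on the sizes of the sub-datasets. Kernel matrices are positive semidefinite with entries in $[0,1]$, so

$$
\sigma^2I\preceq K_\theta\preceq(L+\sigma^2)I.
\tag{2}
$$

The model of Fan et al. (2023) has noise, but their displayed likelihood omits it. We therefore allow $\sigma=0$ as well. In that case $K_\theta$ is still positive definite, by Eq. 6 in §B.

### 2.2 Our method

We group together the parameters whose covariance matrices agree after rounding. There are only polynomially many groups. All likelihoods in a group are at most $e$ times a single Gaussian density, and for a group of wrong parameters this envelope is exponentially unlikely to reach the true likelihood. Table 1 compares this with the earlier proof.

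| Fan et al. (2023), with the results they import | This paper |
|---|---|
| Reduction to a single function on a growing domain | Not needed |
| Variance bound for the log-likelihood, and lower bound on its expected gap | One Gaussian integral (Lemma 1) |
| Derivative bounds, compactness and a uniform law of large numbers | Counting regions (Lemma 2) |
| Consistency theorem for M-estimators | A union bound (Lemma 3) |

Table 1: The steps of the two proofs.

## 3 Theoretical analyses

**Background.** Write $p_A$ for the density of $\mathcal N(0,A)$, and abbreviate $p_\theta=p_{K_\theta}$. For any densities $p,p'$ and any $t>0$, we have $p\le\sqrt{t\,pp'}$ wherever $p\le tp'$. Integrating gives

$$
\mathbb P_{y\sim p}\big(p(y)\le t\,p'(y)\big)\le\sqrt t\int\sqrt{pp'}.
\tag{3}
$$

The integral is the *Hellinger affinity* of $p$ and $p'$. Below, $|A|$ is the determinant, $\|A\|_F$ the Frobenius norm and $\|A\|_{\rm op}$ the operator norm.

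**Our results.** We first bound the affinity of two Gaussians.

**Lemma 1.** *If $A$ and $B$ are positive definite and $A,B\preceq bI$, then*

$$
\int\sqrt{p_Ap_B}\le\exp\Big(-\frac{\|A-B\|_F^2}{16b^2}\Big).
$$

*Proof.* Let $S=(A+B)/2$ and $R=S^{-1/2}(A-B)S^{-1/2}/2$, so that $A$ and $B$ equal $S^{1/2}(I\pm R)S^{1/2}$. Since $(A^{-1}+B^{-1})/2=A^{-1}SB^{-1}$, Gaussian integration gives

$$
\int\sqrt{p_Ap_B}=\frac{|A|^{1/4}|B|^{1/4}}{|S|^{1/2}}=|I-R^2|^{1/4}\le e^{-\|R\|_F^2/4}.
$$

The inequality is $1-x\le e^{-x}$, applied to the eigenvalues of $R^2$, which lie in $[0,1)$. Finally, $\|A-B\|_F=2\|S^{1/2}RS^{1/2}\|_F\le2b\|R\|_F$. □

Next we show that there are few covariance matrices up to rounding, however large the parameter set is.

**Lemma 2.** *For every integer $n\ge1$, any set of parameters can be partitioned into at most $(nLT)^d$ cells such that $\|K_\theta-K_{\theta'}\|_{\rm op}\le L/n$ whenever $\theta$ and $\theta'$ share a cell.*

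*Proof.* For each pair $x\ne x'$ within a sub-dataset and each $g\in\{1,\dots,n-1\}$, ask whether $k_\theta(x,x')\ge g/n$. There are $m<nLT$ questions. Put two parameters in the same cell if all their answers agree. The symmetric matrix $K_\theta-K_{\theta'}$ then has at most $L$ nonzero entries per row, each at most $1/n$ in absolute value. This gives the norm bound.

By Eq. 1, each question asks whether $(\theta_1^{-2},\dots,\theta_d^{-2})$ lies in a half-space of $\mathbb R^d$. Let $\Phi(m,d)$ be the largest number of regions into which $m$ half-spaces cut $\mathbb R^d$. Regions are convex, so the last half-space can split only those that meet its boundary hyperplane. Hence $\Phi(m,d)\le\Phi(m-1,d)+\Phi(m-1,d-1)$, with $\Phi(0,d)=\Phi(m,0)=1$. By induction, $\Phi(m,d)\le(m+1)^d\le(nLT)^d$. □

The two lemmas combine into a bound that holds at every sample size.

**Lemma 3.** *Let $0<a\le1$, $r>0$ and $b=L+\sigma^2+1$. Let $U$ be a set of parameters on which $K_\theta\succeq aI$ and $\|K_\theta-K_{\theta^*}\|_F\ge r$. Then $p_\theta(y)<p_{\theta^*}(y)$ for all $\theta\in U$, outside an event of probability at most*

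$$
2\Big(\frac{2L^2T^2}{a}\Big)^d\exp\Big(-\frac{r^2}{16b^2}\Big).
\tag{4}
$$

*Proof.* Partition $U$ by Lemma 2 with $n=\lceil LT/a\rceil\le2LT/a$. Fix a cell, pick $\theta'$ in it, and set $B=K_{\theta'}+(a/T)I$. Every $\theta$ in the cell satisfies

$$
K_\theta\preceq B\preceq K_\theta+(2a/T)I\preceq(1+2/T)K_\theta .
$$

Thus $K_\theta^{-1}\succeq B^{-1}$ and $|B|\le e^2|K_\theta|$, so $p_\theta\le e\,p_B$ everywhere. If some $\theta$ in the cell is at least as likely as $\theta^*$, it follows that $p_{\theta^*}(y)\le e\,p_B(y)$.

The matrix $K_{\theta'}-K_{\theta^*}$ has zero diagonal, so $\|B-K_{\theta^*}\|_F\ge r$. Also $B,K_{\theta^*}\preceq bI$ by Eq. 2. By Eq. 3 and Lemma 1, the event $p_{\theta^*}(y)\le e\,p_B(y)$ has probability at most $\sqrt e\,\exp(-r^2/(16b^2))$. Sum over the cells and use $\sqrt e<2$. □

For the asymptotic statements, we use the three **assumptions** of Fan et al. (2023) in each domain:

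(1) Each sub-dataset is finite, and its inputs are at least $\delta$ apart, for a fixed $\delta>0$.

(2) The true parameter $\theta^*$ lies in $C$.

(3) For every $\epsilon>0$,

$$
\liminf_{T\to\infty}\ \inf_{\theta\in C,\ \|\theta-\theta^*\|\ge\epsilon}\ \frac1T\|K_\theta-K_{\theta^*}\|_F^2>0.
$$

They write (3) as a sum of squared kernel differences over a "pseudo sub-dataset", in which the separation between sub-datasets is sent to infinity. Terms involving two different sub-datasets vanish in that limit, which leaves the Frobenius norm above.

**Theorem 4** (Theorem 2 of Fan et al., 2023, strengthened). *Under assumptions (1)–(3), $\hat\theta_i\to\theta_i^*$ almost surely, and hence in probability, as $M_i\to\infty$.*

**Theorem 5** (Theorem 3 of Fan et al., 2023, with the limits made explicit). *Suppose that assumptions (1)–(3) hold in every domain, for almost every draw of $\theta_i^*$. Then, almost surely,*

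$$
\lim_{N\to\infty}\ \lim_{M_1,\dots,M_N\to\infty}\hat\alpha=\alpha^*,
$$

*where the inner limit exists for all large $N$. Moreover, there are deterministic numbers $M_0(N)$ such that $\hat\alpha\xrightarrow{p}\alpha^*$ whenever $N\to\infty$ with $\min_{i\le N}M_i\ge M_0(N)$.*

Both proofs are in §B. With noise, Theorem 4 is immediate from Lemma 3: assumption (3) makes $r^2$ proportional to $T$, so the exponential in Eq. 4 outweighs the polynomial.

**Remark.** *(1) The original Theorem 3 lets $N,M_i\to\infty$ without specifying an order, and its proof takes $M_i\to\infty$ first. Theorem 5 contains that statement. If arbitrary joint growth is allowed, the statement is false (§B).*

*(2) Suppose $\sigma>0$, and put $a=\min(\sigma^2,1)$. Even without assumption (3), Lemma 3 shows that with probability at least $1-\beta$,*

$$
\|K_{\hat\theta}-K_{\theta^*}\|_F^2\le16b^2\Big(d\log\frac{2L^2T^2}{a}+\log\frac2\beta\Big).
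$$

## 4 Discussions and conclusions

The consistency of MPHD comes from comparing two rates. A wrong covariance matrix has an exponentially small chance of beating the true one, and a monotone kernel produces only polynomially many matrices at the relevant resolution. The count is made on matrix entries, which always lie in a bounded interval. For this reason, with noise, very small and very large length-scales need no separate treatment.

### Limitations and future work

Like the theorems it reproves, our analysis assumes a zero mean, known smoothness and variances, and contexts shared across domains. It uses the block structure of the data, so it does not replace the general increasing-domain theory, and it does not address asymptotic normality. The thresholds $M_0(N)$ are not explicit, because assumption (3) gives no uniformity across domains. Finding explicit thresholds for specific designs is a natural next step.

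## A Table of notations

| Notation | Description |
|---|---|
| $N$ | number of domains. |
| $d$, $M$, $T$ | dimension, number of sub-datasets and number of observations in one domain. |
| $L$ | upper bound on the size of a sub-dataset. |
| $C$, $\theta^*$, $\hat\theta$ | parameter set, true length-scales and their estimate. |
| $K_\theta$, $p_\theta$ | covariance matrix (including noise) and density of $y$. |
| $a$, $b$ | lower and upper eigenvalue bounds in Lemma 3. |
| $\alpha^*$, $\hat\alpha$ | true and fitted parameters of the prior. |

Table 2: Main symbols.

## B More details of theoretical analysis

**Proof of Theorem 4.** Cover the compact domain by $L$ open balls of radius $\delta/2$. By assumption (1), each ball contains at most one input of any sub-dataset. So every sub-dataset has at most $L$ inputs, with $L$ independent of $M$.

Fix $\epsilon>0$ and let $U=\{\theta\in C:\|\theta-\theta^*\|\ge\epsilon\}$. By assumption (3), there is $c>0$ such that $\|K_\theta-K_{\theta^*}\|_F^2\ge cT$ on $U$ for all large $M$. By assumption (2), $p_{\hat\theta}(y)\ge p_{\theta^*}(y)$. If $\sigma>0$, Lemma 3 with $a=\min(\sigma^2,1)$ gives, for all large $M$,

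$$
\mathbb P\big(\|\hat\theta-\theta^*\|\ge\epsilon\big)\le2\Big(\frac{2L^2T^2}{a}\Big)^d\exp\Big(-\frac{cT}{16b^2}\Big).
\tag{5}
$$

Since $T$ increases strictly with $M$, these probabilities are summable. The Borel–Cantelli lemma, applied with $\epsilon=1,\frac12,\frac13,\dots$, gives $\hat\theta\to\theta^*$ almost surely. The case $\sigma=0$ is treated at the end of this section. □

**Proof of Theorem 5.** Both prior families have densities $\exp(\eta^\top s(u)-\Lambda(\eta))$, with $s(u)=(u,u^2)$ for the normal and $s(u)=(u,\log u)$ for the Gamma. The natural parameter $\eta$ ranges over an open convex set and determines $\alpha$ continuously. We have $\nabla\Lambda(\eta)=\mathbb E_\eta s$ and $\nabla^2\Lambda(\eta)=\mathrm{Cov}_\eta(s)\succ0$. Let $s^*$ be the mean of $s$ under the true prior, and put

$$
\hat s=\frac1{|J_N|}\sum_{(i,h)\in J_N}s(\hat\theta_{ih}),
\qquad
\bar s_N=\frac1{|J_N|}\sum_{(i,h)\in J_N}s(\theta^*_{ih}).
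$$

Step ② maximizes the strictly concave function $\eta^\top\hat s-\Lambda(\eta)$, so any solution of $\nabla\Lambda(\eta)=\hat s$ is its unique maximizer. By the inverse function theorem, $\hat\alpha=\Psi(\hat s)$ whenever $\hat s$ lies in a fixed open neighborhood of $s^*$, where $\Psi$ is continuous and $\Psi(s^*)=\alpha^*$.

For fixed $N$, Theorem 4, applied conditionally on the true length-scales, gives $\hat s\to\bar s_N$ almost surely as $\min_{i\le N}M_i\to\infty$. The strong law of large numbers gives $\bar s_N\to s^*$ almost surely. This proves the first claim.

For the second, choose $M_0(N)$ so that $\mathbb P(\|\hat s-\bar s_N\|>1/N)\le1/N$ whenever $\min_{i\le N}M_i\ge M_0(N)$. Then $\hat s\xrightarrow{p}s^*$, and so $\hat\alpha\xrightarrow{p}\alpha^*$. □

A normal prior can produce negative values, and the kernel cannot detect their signs. Assumptions (2) and (3) then require $C_i$ to fix the signs. The proof allows this, since $C_i$ may depend on $\theta_i^*$. It also applies to a normal prior on log length-scales, with $s(\log u)$ in place of $s(u)$.

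**The order of limits in Theorem 5.** Let every domain be $[0,1]$, let $C_i=(0,\infty)$, and take a Gamma prior with mean $1/2$. In domain $i$, let the first $i^2$ sub-datasets have one input each, and let all later ones have inputs $\{0,1\}$. Assumptions (1) and (2) clearly hold. Assumption (3) holds because $k_\theta(0,1)$ is strictly increasing in $\theta$ and, for $M_i>i^2$,

$$
\frac1T\|K_\theta-K_{\theta_i^*}\|_F^2=\frac{2(M_i-i^2)}{2M_i-i^2}\big(k_\theta(0,1)-k_{\theta_i^*}(0,1)\big)^2 .
$$

Now take $M_i=N$ for all $i\le N$. For $i\ge\sqrt N$ the likelihood is constant, so $\hat\theta_i=1$ is a valid output of Step ①. The mean of a Gamma distribution fitted by maximum likelihood equals the sample mean, which here is at least $1-N^{-1/2}$. It cannot converge to $1/2$, although $N$ and all the $M_i$ tend to infinity.

**Theorem 4 without noise.** Let $\sigma=0$, and keep $L$, $U$ and $c$ as above. We need a substitute for the lower bound in Eq. 2. Let $q(\theta)$ be the minimum of 1 and of $q_\theta(x,x')$ over pairs $x\ne x'$ within a sub-dataset. The constants below do not depend on $\theta$ or $M$.

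By Eq. 1, $K_\theta$ is the expectation of the block-diagonal matrix with entries $e^{-q_\theta(x,x')/G}$. Its blocks are Gaussian kernel matrices, so it is positive semidefinite. When $G\le q(\theta)/\log(2L)$, its off-diagonal entries are at most $1/(2L)$, so it is at least $I/2$. Therefore, for some $c_1\in(0,1]$,

$$
K_\theta\succeq\tfrac12\,\mathbb P\big(G\le q(\theta)/\log(2L)\big)\,I\succeq c_1q(\theta)^\nu I.
\tag{6}
$$

If $C$ is bounded, as in Bachoc (2021), assumption (1) bounds $q(\theta)$ away from zero, and the proof above applies with a constant $a$.

For unbounded $C$, put $\gamma=\min(1,\nu/2)$ and $z=z(\theta)=q(\theta)^{-\gamma}$. On the part of $U$ where $z\le T^{10}$, Lemma 3 applies with $a=c_1T^{-10\nu/\gamma}$, and the bound in Eq. 5 is still summable. It remains to exclude the parameters with $z>T^{10}$. Let $\ell(\theta)=y^\top K_\theta^{-1}y+\log|K_\theta|$, which $\hat\theta$ minimizes over $C$.

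There are fewer than $LT$ differences $y_t-y_{t'}$ with $t\ne t'$ in the same sub-dataset. Each is Gaussian, with variance bounded away from zero by assumption (1). Also $\mathbb E\,y^\top K_{\theta^*}^{-1}y=T$. A union bound and Markov's inequality show that, with probability $1-O(T^{-2})$, all these differences are at least $T^{-3}$ in absolute value and $y^\top K_{\theta^*}^{-1}y\le T^3$. We work on this event. Since $K_{\theta^*}$ has unit diagonal, $|K_{\theta^*}|\le1$, and so $\ell(\theta^*)\le T^3$.

Suppose $z(\theta)>T^{10}$. Then $q(\theta)<1$, so it is attained by a pair $t,t'$. Let $v=e_t-e_{t'}$ be the difference of the corresponding coordinate vectors. Since $1-e^{-x}\le x^\gamma$,

$$
v^\top K_\theta v=2\big(1-\kappa(q(\theta))\big)\le c_2/z,
\qquad c_2=2\,\mathbb E\,G^{-\gamma}<\infty .
$$

The Cauchy–Schwarz inequality $(v^\top y)^2\le(v^\top K_\theta v)(y^\top K_\theta^{-1}y)$ and Eq. 6 now give

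$$
\ell(\theta)\ge\frac{z}{c_2T^6}+T\log c_1-\frac\nu\gamma\,T\log z .
$$

For large $T$, the right side is increasing on $z\ge T^{10}$, so it is at least $T^4/c_2-O(T\log T)>T^3$. Hence none of these parameters is as likely as $\theta^*$. The exceptional probabilities $O(T^{-2})$ are summable, and the Borel–Cantelli lemma completes the proof. □
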